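\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\idm}{\mathrm{Id}}
\newcommand{\Res}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\var}{variance}

\title{Optimal rank for kernel ridge regression from sampled columns,\\ with arbitrary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many random columns of a kernel matrix are needed to come within a factor $1+\delta$ of the expected in-sample error of kernel ridge regression. Since the work of Bach (2013), sufficient conditions have been of order $d/\delta$ \emph{times} a logarithm, where $d$ denotes the marginal degrees of freedom. We show that the optimal order under uniform sampling is the \emph{sum} $d/\delta+d\log\kappa$, with $\kappa=R^2/(\lambda d)$ for a kernel bounded by $R^2$ and a regularization parameter $\lambda$. For white noise, the Nystr\"om estimator needs at most $(d+1)(3/\delta+2\log 7\kappa)$ columns, and the exact requirement is equivalent to $2d/\delta$ as $\delta\to0$. For general noise, which Bach's theorem also covers, we show that the theorem does not hold as stated: the loss of the Nystr\"om estimator may be unbounded. We then prove the guarantee for every noise covariance, with $(d+1)(10/\delta+2\log7\kappa)$ columns, for a square-root estimator that uses the same columns and has the same running time.
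\end{abstract}

\section{Introduction}

Kernel ridge regression with $n$ observations involves an $n\times n$ matrix, which is too expensive to form when $n$ is large. A standard remedy is to evaluate only $p$ of its columns, chosen at random, and to fit the predictor in their span. The running time becomes $O(p^2n)$, so that any unnecessary factor in $p$ is paid for twice.

\citet{bach} related $p$ to a statistical quantity, the maximal marginal degrees of freedom $d$. After renaming the accuracy parameter, his Theorem~1 states that the Nystr\"om approximation from
\begin{equation}\label{eq:bach}
p\geqslant\Big(\frac{128\,d}{\delta}+2\Big)\log\frac{4nR^2}{\delta\lambda}
\end{equation}
uniformly sampled columns multiplies the expected prediction error by at most $1+\delta$, for every signal and every noise with finite variance. Here $\lambda$ is the regularization parameter and $R^2$ is the largest diagonal entry of the kernel matrix. Later work reduced $d$ by non-uniform sampling and reduced the argument of the logarithm, but kept the product of $1/\delta$ and a logarithm \citep{alaoui,musco}.

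In this paper, we address two questions: What is the smallest rank for which such a guarantee holds? And can it really hold for arbitrary noise? We find that the logarithm is only the price of not missing an important group of observations, and that this price does not depend on $\delta$. We also find that general noise requires a different use of the sampled columns.

Our contributions are as follows, with $\kappa=R^2/(\lambda d)$:
\begin{itemize}
\item[--] In Section~\ref{sec:main}, we show that $(d+1)(10/\delta+2\log7\kappa)$ columns suffice for \emph{every noise covariance}, for a square-root approximation of the kernel matrix. For the Nystr\"om approximation and white noise, $10$ becomes $3$. Both results extend to leverage score sampling.
\item[--] In Section~\ref{sec:noise}, we show that the change of estimator is needed. With independent noise of unequal variances, the Nystr\"om estimator may lose an arbitrary factor even under Eq.~(\ref{eq:bach}).
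\item[--] In Section~\ref{sec:lower}, we prove matching lower bounds, a question left open by \citet{bach}. Every linear smoother with values in the span of uniformly sampled columns needs $p=\Omega(d/\delta+d\log\kappa)$. The coefficient of $\log\kappa$ lies between $2(d-1)$ and $2(d+1)$, and for the Nystr\"om estimator the coefficient of $1/\delta$ is asymptotically exactly $2d$.
\end{itemize}

\section{Least-squares regression with kernels}

\subsection{Problem set-up}

The inputs $x_1,\dots,x_n$ are deterministic, with a positive semi-definite kernel matrix $K\neq0$. We observe $y=z+\varepsilon$, where $z\in\rb^n$ is deterministic and $\varepsilon$ has zero mean and covariance matrix $C$. The noise is \emph{white} if $C=\sigma^2\idm$. Given $\lambda>0$, any positive semi-definite matrix $M$ defines a smoother and an estimate of $z$:
\[
S_M=M(M+n\lambda\idm)^{-1},\qquad \hat z_M=S_M\,y .
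\]
Kernel ridge regression corresponds to $M=K$. Throughout the paper, we use
\[
A=K/(n\lambda),\qquad B=(\idm+A)^{-1},\qquad H=S_K=AB=\idm-B .
\]
We denote by $\|\cdot\|$ the Euclidean and operator norms, by $\preccurlyeq$ the positive semi-definite order, and by $(e_i)$ the canonical basis.

\subsection{Related work}

\paragraph{Relative guarantees for column sampling.}
\citet{alaoui} introduced sampling according to the ridge leverage scores $H_{ii}$, whose sum is the effective dimension $d_{\rm eff}=\tr H$. \citet[Corollary~4 and Theorem~15]{musco} obtain a factor $1+\delta$ for white noise, with probability $1-\eta$, from $O\big(\frac{d_{\rm eff}}{\delta}\log\frac{d_{\rm eff}}{\delta\eta}\big)$ columns, and they show how to approximate the scores quickly. To our knowledge this is the best general bound for independently sampled columns. These analyses apply a matrix Bernstein inequality at the scale $\delta\lambda$, which is where the product comes from. Determinantal sampling has been analyzed through the trace of the residual \citep{li,fanuel}. A sample size of the additive form $d\log d+d/\delta$ is familiar for the objective value of sketched least-squares \citep{drineas}.

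\paragraph{Rates and lower bounds.}
Another line of work compares convergence rates over classes of targets, up to constant factors \citep{rudi,yang}; it does not compare the two estimators on each instance. Lower bounds are known for the optimization error \citep{cesa}, and for the number of kernel evaluations needed to approximate the coefficient vector, where $d_{\rm eff}/\delta$ already appears \citep{fernandez}. Ours concern the prediction error.

\paragraph{Expected residuals and expected inverses.}
From the analysis of randomly pivoted Cholesky by \citet{chen}, we borrow the idea of iterating a one-step bound on the expected residual, using concavity and monotonicity of Schur complements; see \citet{moreno} and \citet{epperly} for further results on this adaptive algorithm. The ridge residuals with which we compare are the exact expected residuals of determinantal sampling \citep{dkm,fanuel}. Expected inverses of subsampled covariance matrices are studied by \citet{dldm} and \citet{niu}, conditionally on a high-probability event. We need an unconditional bound, which we obtain by giving unequal weights to the samples and then symmetrizing.

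\section{Two approximations from the same columns}\label{sec:column}

\paragraph{Sampling.}
Let $q$ be a probability vector on $V=\{1,\dots,n\}$ with positive entries. The indices $i_1,\dots,i_p$ are either drawn independently from $q$, or drawn uniformly without replacement, in which case $q_i=1/n$ and $p\leqslant n$. They are independent of the noise. We denote by $I$ the set of sampled indices and by $\E_I$ the expectation over the sampling, and we let
\[
W=\frac1p\sum_{k=1}^p\frac{e_{i_k}e_{i_k}^\top}{q_{i_k}},\qquad\text{so that}\quad \E_IW=\idm .
\]

\paragraph{Nystr\"om and square-root approximations.}
With $M(I,J)$ denoting a submatrix and $M^\dagger$ the pseudo-inverse, we consider
\[
L=K(V,I)K(I,I)^\dagger K(I,V)\qquad\text{and}\qquad \widetilde L=(KWK)^{1/2}.
\]
The first is the Nystr\"om approximation \citep{williams}. The second is the ``column-sampling'' approximation of \citet{kumar}, which goes back to \citet{frieze}; we are not aware of an earlier relative bound on its prediction error.

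\paragraph{Computation.}
Let $G\in\rb^{n\times p}$ have columns $Ke_{i_k}/\sqrt{pq_{i_k}}$, and let $G=U\Sigma Z^\top$ be its thin singular value decomposition. Then $\widetilde L=U\Sigma U^\top$ and $\hat z_{\widetilde L}=G\,Z(\Sigma+n\lambda\idm)^{-1}U^\top y$. Thus, like the Nystr\"om estimate, $\hat z_{\widetilde L}$ costs $np$ kernel evaluations and $O(p^2n)$ operations. It is also a combination of the $p$ sampled kernel functions, and can be evaluated at new points.

\section{Fixed design analysis}

\subsection{Prediction error and degrees of freedom}

The in-sample error is $\frac1n\E_\varepsilon\|\hat z_M-z\|^2=\bias(M)+\var(M)$, where
\[
\bias(M)=\tfrac1n\|(\idm-S_M)z\|^2,\qquad \var(M)=\tfrac1n\tr CS_M^2 .
\]
The guarantee that we seek for a random approximation $M$ is
\begin{equation}\label{eq:goal}
\E_I\E_\varepsilon\|\hat z_M-z\|^2\leqslant(1+\delta)\,\E_\varepsilon\|\hat z_K-z\|^2 .
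\end{equation}
Our bounds depend on any two numbers $d>0$ and $\kappa\geqslant1$ such that
\begin{equation}\label{eq:d}
H_{ii}\leqslant d\,q_i\qquad\text{and}\qquad A_{ii}\leqslant\kappa d\,q_i\qquad\text{for all } i\in V .
\end{equation}
For uniform sampling, we may take $d=n\max_iH_{ii}$, which is the maximal marginal degrees of freedom, and $\kappa=R^2/(\lambda d)$. If $q_i\geqslant H_{ii}/(\beta d_{\rm eff})$ for some $\beta\geqslant1$, we may take $d=\beta d_{\rm eff}$. The value $\kappa=1+\|A\|$ is always valid, because $A\preccurlyeq(1+\|A\|)H$. We write $d_+=d+\min\{d,1\}$.

\subsection{Predictive performance with the optimal rank}\label{sec:main}

\begin{theorem}[Sufficient rank]\label{theo:main}
Assume Eq.~(\ref{eq:d}), and sample $p$ columns by either scheme of Section~\ref{sec:column}. Let $p_0=2d_+\log(7\kappa)$, and assume that $m=(p-p_0)/d_+$ is positive. Then, for every $z\in\rb^n$:
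\begin{itemize}
\item[(a)] For the square-root approximation and every noise covariance $C$,
\[
\E_I\bias(\widetilde L)\leqslant\Big(1+\frac4m\Big)e^{3/m}\bias(K),\qquad \E_I\var(\widetilde L)\leqslant\var(K).
\]
\item[(b)] For the Nystr\"om approximation and white noise,
\[
\E_I\bias(L)\leqslant\Big(1+\frac3m\Big)\bias(K),\qquad \var(L)\leqslant\var(K).
\]
\end{itemize}
In particular, for $\delta\in(0,1]$, Eq.~(\ref{eq:goal}) holds as soon as
\begin{equation}\label{eq:rank}
p\geqslant d_+\Big(\frac c\delta+2\log(7\kappa)\Big),
\end{equation}
with $c=10$ in case (a) and $c=3$ in case (b).
\end{theorem}

\begin{proof}[Proof sketch]
The error is quadratic in the smoother, and squaring does not preserve the matrix order. We therefore reduce each case to a first moment. For $L$, the bias is controlled by the Nystr\"om residual of the auxiliary matrix $A+A^2$. For $\widetilde L$, the squares of $S_{\widetilde L}$ and $\idm-S_{\widetilde L}$ have integral representations in terms of the resolvents of $AWA$. We bound the expected residual and the expected resolvent one column at a time, with no concentration inequality. The full proof is in Appendix~\ref{app:main}.
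\end{proof}

\paragraph{Sum vs.~product.}
Compared with Eq.~(\ref{eq:bach}), the logarithm in Eq.~(\ref{eq:rank}) no longer multiplies $1/\delta$, and it contains neither $n$ nor $\delta$. For example, when $1/\delta$ and $\log\kappa$ are of order $\log n$, the rank drops from $d\log^2n$ to $d\log n$. When $\kappa$ is bounded, $O(d/\delta)$ columns suffice. With approximate leverage scores, the rank is $O(d_{\rm eff}/\delta+d_{\rm eff}\log 7\kappa)$.

\paragraph{Polynomial decays.}
Let $d(\gamma)=\max_i[K(K+n\gamma\idm)^{-1}]_{ii}/q_i$. We show in Appendix~\ref{app:integrals} that $p_0$ may be replaced by $6\int_\lambda^\infty d(\gamma)\,\mathrm d\gamma/\gamma$, and that in case (b) the condition $p\geqslant6\int_{\delta\lambda/3}^\infty d(\gamma)\,\mathrm d\gamma/\gamma$ also implies Eq.~(\ref{eq:goal}). If $d(\gamma)=O(\gamma^{-1/2\beta})$, the latter rank is $O((\delta\lambda)^{-1/2\beta})$, with no logarithm.

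\paragraph{Bounds in high probability.}
The additive form also holds in high probability, where $\kappa$ disappears. The following result is proved in Appendix~\ref{app:high}.

\begin{proposition}\label{prop:high}
Let $\delta,\eta\in(0,1)$, and let $I_0$ be a set of columns whose Nystr\"om approximation $L_0$ satisfies $\|K-L_0\|\leqslant n\lambda$. Form $I$ by adding to $I_0$ a total of $\lceil33d_+/\delta\rceil\,\lceil\log(1/\eta)\rceil$ independent draws from $q$. For each $z$ and white noise, $\E_\varepsilon\|\hat z_L-z\|^2\leqslant(1+\delta)\E_\varepsilon\|\hat z_K-z\|^2$ with probability at least $1-\eta$.
\end{proposition}

For $d_{\rm eff}\geqslant1$ and $\eta<1/8$, leverage score sampling returns such a set $I_0$, of size $O(d_{\rm eff}\log(d_{\rm eff}/\eta))$, with probability $1-\eta$ \citep[Theorem~3]{musco}. The total is then $O\big(d_{\rm eff}\log\frac{d_{\rm eff}}\eta+\frac{d_{\rm eff}}\delta\log\frac1\eta\big)$, instead of $O\big(\frac{d_{\rm eff}}\delta\log\frac{d_{\rm eff}}{\delta\eta}\big)$. Note that our event depends on $z$, while theirs does not.

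\subsection{The Nystr\"om approximation under general noise}\label{sec:noise}

The proof of \citet{bach} treats both terms of the error as monotone functions of the kernel matrix. \citet{alaoui} pointed out that the bias is not monotone, and bounded it by another argument. The variance is monotone for white noise, but not in general, and here the conclusion itself fails.

\begin{proposition}[Unbounded loss]\label{prop:counter}
Let $1\leqslant p\leqslant n-2$, with uniform sampling without replacement. There are problems with $\lambda=R=1$, $d\leqslant1$ and independent noise variables for which the ratio $\E_I\E_\varepsilon\|\hat z_L-z\|^2\big/\E_\varepsilon\|\hat z_K-z\|^2$ is arbitrarily large.
\end{proposition}

\begin{proof}
For $\rho\in(0,1/2]$, let $K$ be the Gram matrix of the vectors
\[
\phi_1=\dots=\phi_{n-2}=(\rho,\rho),\qquad\phi_{n-1}=(1,0),\qquad\phi_n=(0,\rho).
\]
With $\lambda=1$, we have $R=1$ and $nH_{ii}\leqslant K_{ii}\leqslant1$. Take $z=0$ and $C=e_ne_n^\top$. Then
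\[
0<\E_\varepsilon\|\hat z_K\|^2=\|He_n\|^2\leqslant\|Ke_n\|^2/n^2\leqslant\rho^4/n .
\]
With probability $\pi_0=\frac{(n-p)(n-p-1)}{n(n-1)}>0$, the last two columns are not sampled. In that case $L=gg^\top$ with $g_i=\langle\phi_i,(1,1)\rangle/\sqrt2$. Since $g_n^2=\rho^2/2$ and $1/2\leqslant\|g\|^2\leqslant n$,
\[
\E_\varepsilon\|\hat z_L\|^2=\frac{g_n^2\|g\|^2}{(n+\|g\|^2)^2}\geqslant\frac{\rho^2}{16n^2}.
\]
The ratio is thus at least $\pi_0/(16n\rho^2)$, and we let $\rho$ tend to zero.
\end{proof}

For these problems, Eq.~(\ref{eq:bach}) only asks for $p$ of order $\log n$ at fixed $\delta$, uniformly in $\rho$. Theorem~1 of \citet{bach} therefore needs a restriction on the noise. Theorem~\ref{theo:main}(a) delivers its conclusion with no such restriction.

\subsection{Necessary rank}\label{sec:lower}

We now consider uniform sampling without replacement. A \emph{method of rank $p$} samples $\min\{p,n\}$ columns and returns $Sy$, where the matrix $S$ is any function of $(K,\lambda,I)$ whose range lies in the span of the sampled columns. In particular, it may use all of $K$ to fit its coefficients. Given $d$ and $\kappa$, we call the method \emph{$\delta$-accurate} if Eq.~(\ref{eq:goal}) holds, with $Sy$ in place of $\hat z_M$, for all $(n,K,\lambda)$ satisfying Eq.~(\ref{eq:d}), all $z$, and white noise of every level $\sigma\geqslant0$.

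\begin{theorem}[Necessary rank]\label{theo:lower}
Let $d\geqslant2$, $\kappa\geqslant2$ and $\delta\in(0,1/2]$.
\begin{itemize}
\item[(a)] Every $\delta$-accurate method has rank
\[
p\geqslant\max\Big\{\frac16\Big\lfloor\frac d\delta\Big\rfloor,\ 2(d-1)\log\frac{1+\kappa}{\sqrt2}\Big\}.
\]
\item[(b)] Let $p^\star(d,\kappa,\delta)$ be the smallest rank at which the Nystr\"om method is $\delta$-accurate. For fixed $d$ and $\kappa$, we have $\lim_{\delta\to0}\delta\,p^\star(d,\kappa,\delta)=2d$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Theorems~\ref{theo:main} and~\ref{theo:lower} together show that, in this range of parameters, the optimal rank is $\Theta(d/\delta+d\log\kappa)$ with universal constants. This is so whether Eq.~(\ref{eq:goal}) is required for white noise only or for all noise covariances.

\section{Conclusion}

We have determined, up to a universal constant, how many uniformly sampled columns preserve the expected error of kernel ridge regression, as a function of $d$, $\delta$ and $R^2/\lambda$. Arbitrary noise costs at most a constant factor in rank, provided that the Nystr\"om approximation is replaced by the square-root approximation. Several questions remain. The constant $10$ has not been optimized, and we do not know the best coefficient of $d/\delta$ over all methods. Our lower bounds are worst-case for given $d$ and $\kappa$, and the logarithmic one does not apply to adaptive sampling. Finally, the analysis is limited to a fixed design, and a relative guarantee of the same precision on unseen data would be of interest.

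\appendix

\section{Proof of Theorem~\ref{theo:main}}\label{app:main}

We start with a lemma on subsampled matrices, then bound the integrals that appear in it, and finally treat the two estimators. In the appendices, $\E$ stands for $\E_I$. We use freely that the inverse is matrix-decreasing and matrix-convex on positive definite matrices.

\subsection{Expected residuals and resolvents}

For a positive semi-definite $N$, let $\Res_I(N)=N-N(V,I)N(I,I)^\dagger N(I,V)$. Equivalently,
\begin{equation}\label{eq:variational}
u^\top\Res_I(N)u=\min_{v\ \text{supported in}\ I}\ (u-v)^\top N(u-v).
\end{equation}
Hence $\Res_I(N)$ is increasing and positively homogeneous in $N$, is decreasing in $I$, and satisfies $\Res_{I\cup J}=\Res_J\circ\Res_I$. Moreover $\Res_I(N)=N^{1/2}\Pi N^{1/2}$, where $\Pi$ is the projector onto the orthogonal complement of $\{N^{1/2}e_i: i\in I\}$.

For positive semi-definite $M$, we define
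\[
|M|=\max_i\frac{M_{ii}}{q_i}+\|M\| ,
\]
which is increasing and positively homogeneous. Since $\|M\|\leqslant\tr M\leqslant\max_iM_{ii}/q_i$ and $\|H\|\leqslant1$, Eq.~(\ref{eq:d}) gives $|H|\leqslant d_+$ and $|A|\leqslant2\kappa d$. Finally, for $s\geqslant0$, let
\[
N_s=N(\idm+sN)^{-1},\qquad\Gamma_N(\theta)=\int_0^\theta|N_s|\,\mathrm ds,\qquad\Lambda_N(\theta)=\int_0^\theta|N_s|^{1/2}\,\mathrm ds .
\]
For $N\neq0$, the function $s\mapsto|N_s|$ is positive, continuous and non-increasing.

\begin{lemma}\label{lemma:key}
Let $N\neq0$ be positive semi-definite and $\theta>0$. For both sampling schemes:
\begin{itemize}
\item[(i)] If $\Gamma_N(\theta)\leqslant p$, then $\E\,\Res_I(N)\preccurlyeq N_\theta\preccurlyeq\theta^{-1}\idm$.
\item[(ii)] If $\Gamma_N(\theta)<p$ and $\tau\geqslant\theta+\dfrac{\Lambda_N(\theta)^2}{p-\Gamma_N(\theta)}$, then $\E\,(\idm+\tau N^{1/2}WN^{1/2})^{-1}\preccurlyeq(\idm+\theta N)^{-1}$.
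\end{itemize}
\end{lemma}

\begin{proof}
Until the last step, the draws are independent.

\medskip\noindent\emph{One column.}
For $w\in(0,\infty]$ and $M\succcurlyeq0$, let
\[
T_{i,w}(M)=M-\frac{Me_ie_i^\top M}{M_{ii}+q_i/w},
\]
where the fraction is zero if $Me_i=0$. We have
\begin{equation}\label{eq:T}
u^\top T_{i,w}(M)u=\min_{c\in\rb}\ (u-ce_i)^\top M(u-ce_i)+c^2q_i/w ,
\end{equation}
so $T_{i,w}$ has positive semi-definite values and is matrix-increasing and matrix-concave. We claim that, for $s\geqslant0$ and $h>0$,
\begin{equation}\label{eq:step}
|N_{s+h}|+\frac1w\leqslant\frac1h\quad\Longrightarrow\quad\sum_{i=1}^nq_iT_{i,w}(N_s)\preccurlyeq N_{s+h}.
\end{equation}
Indeed, let $a=h\max_i(N_{s+h})_{ii}/q_i$ and $b=h\|N_{s+h}\|<1$, so that $a+b\leqslant1-h/w\leqslant1$. We have $N_s=N_{s+h}(\idm-hN_{s+h})^{-1}\preccurlyeq N_{s+h}/(1-b)$, and thus
\[
\frac{h(N_s)_{ii}}{q_i}\leqslant\frac a{1-b}\leqslant a+b\leqslant1-\frac hw ,
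\]
where the middle inequality is equivalent to $b(1-a-b)\geqslant0$. This means that $(N_s)_{ii}+q_i/w\leqslant q_i/h$. Therefore
\[
\sum_iq_iT_{i,w}(N_s)\preccurlyeq N_s-hN_s^2\preccurlyeq N_s(\idm+hN_s)^{-1}=N_{s+h}.
\]

\medskip\noindent\emph{Iteration.}
Consider a deterministic grid $0=s_0<\dots<s_p=\theta$, with $h_k=s_k-s_{k-1}$ and $D_k=|N_{s_k}|$, and deterministic weights $w_k$ such that $D_k+1/w_k\leqslant1/h_k$. Let $M^{(0)}=N$ and $M^{(k)}=T_{i_k,w_k}(M^{(k-1)})$. Since $i_k$ is independent of $M^{(k-1)}$, Jensen's inequality gives $\E M^{(k)}\preccurlyeq\sum_iq_iT_{i,w_k}(\E M^{(k-1)})$. By monotonicity, Eq.~(\ref{eq:step}) and induction, $\E M^{(k)}\preccurlyeq N_{s_k}$. In particular,
\begin{equation}\label{eq:iter}
\E M^{(p)}\preccurlyeq N_\theta .
\end{equation}
Moreover, by Eq.~(\ref{eq:T}),
\begin{equation}\label{eq:joint}
u^\top M^{(p)}u=\min_{c\in\rb^p}\ \Big\|N^{1/2}\Big(u-\sum_kc_ke_{i_k}\Big)\Big\|^2+\sum_k\frac{c_k^2q_{i_k}}{w_k}.
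\end{equation}

\medskip\noindent\emph{Proof of (i).}
Choose the grid so that $|N_s|$ has the same integral on each of the $p$ intervals. This integral is at most one and $|N_s|$ is non-increasing, so $h_kD_k\leqslant1$. We may thus take $w_k=\infty$ for all $k$, and then $M^{(p)}=\Res_I(N)$.

\medskip\noindent\emph{Proof of (ii).}
Let $\mu=(p-\Gamma_N(\theta))/\Lambda_N(\theta)$. The non-increasing function $|N_s|+\mu|N_s|^{1/2}$ has integral $p$ on $[0,\theta]$. We choose the grid so that it has integral one on each interval, which gives $1-h_kD_k\geqslant\mu h_kD_k^{1/2}>0$. Take $w_k=h_k/(1-h_kD_k)$, for which $D_k+1/w_k=1/h_k$. Then
\[
w_k-h_k=\frac{h_k^2D_k}{1-h_kD_k}\leqslant\frac{h_kD_k^{1/2}}\mu,
\qquad\text{hence}\qquad
\bar w:=\sum_kw_k\leqslant\theta+\frac{\Lambda_N(\theta)}\mu\leqslant\tau .
\]
Let $W'=\sum_kw_ke_{i_k}e_{i_k}^\top/q_{i_k}$ and $Y=(\idm+N^{1/2}W'N^{1/2})^{-1}$. Solving the ridge regression in Eq.~(\ref{eq:joint}) gives $M^{(p)}=N^{1/2}YN^{1/2}$. Both $Y$ and $(\idm+\theta N)^{-1}$ preserve the range of $N$ and equal the identity on its null space. Thus Eq.~(\ref{eq:iter}) implies $\E Y\preccurlyeq(\idm+\theta N)^{-1}$.

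It remains to equalize the weights. Let $\mathcal I$ be the unordered multiset of the draws. By exchangeability, $\E[W'\,|\,\mathcal I]=\bar wW$, so that
\begin{equation}\label{eq:sym}
(\idm+\tau N^{1/2}WN^{1/2})^{-1}\preccurlyeq(\idm+\bar wN^{1/2}WN^{1/2})^{-1}\preccurlyeq\E[Y\,|\,\mathcal I].
\end{equation}
Taking expectations proves (ii).

\medskip\noindent\emph{Sampling without replacement.}
We use a coupling in the spirit of \citet{hoeffding}. Draw $p$ independent uniform indices, and complete them uniformly at random into a set $I$ of cardinality $p$. By symmetry, $I$ is uniformly distributed and, given $I$, each independent draw is uniform on $I$. Part (i) follows because $I$ contains the independent draws. For (ii), with $W'$ built from the independent draws, we have $\E[W'\,|\,I]=\bar w\frac np\sum_{i\in I}e_ie_i^\top=\bar wW$, so Eq.~(\ref{eq:sym}) holds with $I$ in place of $\mathcal I$.
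\end{proof}

\subsection{Bounding the integrals}\label{app:integrals}

Let $N=A+A^2$. An eigenvalue $a>0$ of $A$ corresponds to the eigenvalue $\nu_s=\frac{a(1+a)}{1+sa(1+a)}$ of $N_s$. With $b=1/(1+a)$, we have
\[
\frac a{\nu_s}=b+\frac sb-s\geqslant2\sqrt s-s,\qquad\frac{a/(1+a)}{\nu_s}=b^2+s(1-b).
\]
The last expression is at least $s-s^2/4$, and it is at least $1$ when $s\geqslant2$. Therefore
\begin{equation}\label{eq:three}
N_s\preccurlyeq\frac A{\sqrt s}\ \ (0<s\leqslant1),\qquad
N_s\preccurlyeq\Big(\frac1s+\frac1{4-s}\Big)H\ \ (0<s\leqslant2),\qquad
N_s\preccurlyeq H\ \ (s\geqslant2).
\end{equation}
Using the first bound for $s\leqslant(2\kappa)^{-2}$ and the second one afterwards, we get
\begin{equation}\label{eq:burn}
\Gamma_{A+A^2}(1)\leqslant d_+\Big(2+2\log(2\kappa)+\log\frac43\Big)\leqslant p_0 ,
\end{equation}
because $2e\sqrt{4/3}<7$. Moreover, $|N_s|\leqslant\frac43d_+$ on $[1,2]$ and $|N_s|\leqslant d_+$ beyond. Thus
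\begin{equation}\label{eq:gamma1}
\Gamma_{A+A^2}(\theta)\leqslant p_0+d_+\theta\qquad\text{for all }\theta>0 .
\end{equation}

We now turn to $A^2$. We have $\Gamma_{A^2}(1)\leqslant\Gamma_{A+A^2}(1)\leqslant p_0$, and
\[
\frac{a^2}{1+sa^2}=\frac a{1+a}\cdot\frac{a+a^2}{1+sa^2}\leqslant\frac a{1+a}\Big(\frac1{2\sqrt s}+\frac1s\Big).
\]
Hence $|(A^2)_s|\leqslant d_+\big(\frac1{2\sqrt s}+\frac1s\big)$. For $t\geqslant1$, the integral of this bound on $[1,t^2]$ is $d_+(t-1+2\log t)\leqslant\frac32d_+t$. For $t>0$, the change of variable $s=v^2$ gives $\Lambda_{A^2}(t^2)\leqslant2d_+^{1/2}\int_0^t(1+v/2)^{1/2}\mathrm dv$. With the Cauchy--Schwarz inequality, we obtain, for all $t>0$,
\begin{equation}\label{eq:gamma2}
\Gamma_{A^2}(t^2)\leqslant p_0+\tfrac32d_+t,\qquad\Lambda_{A^2}(t^2)^2\leqslant d_+t^2(4+t).
\end{equation}

\paragraph{Bounds in terms of $d(\gamma)$.}
Let $t=\max\{s,\sqrt s\}$ and $x=ta$. Then $sa(1+a)\leqslant x+x^2$, so $s\nu_s\leqslant\frac{x+x^2}{1+x+x^2}\leqslant\frac43\frac x{1+x}$. This gives $|(A+A^2)_s|\leqslant\frac8{3s}d(\lambda/t)$ and, for $\theta\geqslant1$,
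\[
\Gamma_{A+A^2}(\theta)\leqslant\frac{16}3\int_{\lambda/\theta}^\infty d(\gamma)\frac{\mathrm d\gamma}\gamma .
\]
The only property of $p_0$ that the proof uses is $\Gamma_{A+A^2}(1)\leqslant p_0$, so the case $\theta=1$ gives the first refinement stated in Section~\ref{sec:main}. The second one is Eq.~(\ref{eq:biasL}) below with $\theta=3/\delta$.

\subsection{The square-root approximation}

\paragraph{Integral representation.}
Let $\omega(r)=\frac4\pi(1+r^2)^{-2}$. Differentiating the identity $\int_0^\infty\frac{r^2\,\mathrm dr}{(a^2+r^2)(b^2+r^2)}=\frac\pi{2(a+b)}$ with respect to $b$ at $b=1$ gives, for $a\geqslant0$,
\[
\frac1{(1+a)^2}=\int_0^\infty\frac{\omega(r)\,\mathrm dr}{1+a^2/r^2}.
\]
Let $X=AWA$, so that $\idm-S_{\widetilde L}=(\idm+X^{1/2})^{-1}$ and $S_{\widetilde L}^2=X(\idm+X^{1/2})^{-2}$. Then
\begin{align}
(\idm-S_{\widetilde L})^2&=\int_0^\infty(\idm+X/r^2)^{-1}\,\omega(r)\,\mathrm dr,\label{eq:rep1}\\
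S_{\widetilde L}^2&=\int_0^\infty\big[\idm-(\idm+X/r^2)^{-1}\big]\,r^2\omega(r)\,\mathrm dr .\label{eq:rep2}
\end{align}
With $A^2$ in place of $X$, the same integrals equal $B^2$ and $H^2$.

\paragraph{Variance term.}
Since $\E X=A^2$, Jensen's inequality gives $\E(\idm+X/r^2)^{-1}\succcurlyeq(\idm+A^2/r^2)^{-1}$. By Eq.~(\ref{eq:rep2}), $\E S_{\widetilde L}^2\preccurlyeq H^2$. Taking the trace against $C$ proves the variance bound, which in fact holds for every $p\geqslant1$.

\paragraph{Bias term.}
Let $\alpha=(1+4/m)^{1/2}$ and $\beta=3/(2m)$. Fix $r>0$ and let $t=1/(\alpha(r+\beta))$, so that $1-\beta t\geqslant r/(r+\beta)>0$. By Eq.~(\ref{eq:gamma2}), we have $p-\Gamma_{A^2}(t^2)\geqslant d_+m(1-\beta t)>0$, and
\[
t^2+\frac{\Lambda_{A^2}(t^2)^2}{p-\Gamma_{A^2}(t^2)}
\leqslant t^2\,\frac{m+4-t/2}{m(1-\beta t)}
\leqslant\frac{\alpha^2t^2}{1-\beta t}
\leqslant\frac1{r(r+\beta)}\leqslant\frac1{r^2}.
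\]
Lemma~\ref{lemma:key}(ii) therefore applies with $N=A^2$, $\theta=t^2$ and $\tau=r^{-2}$, and gives
\[
\E(\idm+X/r^2)^{-1}\preccurlyeq(\idm+t^2A^2)^{-1}\preccurlyeq\alpha^2\big(\idm+A^2/(r+\beta)^2\big)^{-1}.
\]
The derivative of $\log\omega$ has absolute value $4r/(1+r^2)\leqslant2$, so $\omega(r)\leqslant e^{2\beta}\omega(r+\beta)$. Eq.~(\ref{eq:rep1}) then yields
\[
\E(\idm-S_{\widetilde L})^2\preccurlyeq\alpha^2e^{2\beta}\int_\beta^\infty(\idm+A^2/r^2)^{-1}\omega(r)\,\mathrm dr\preccurlyeq\Big(1+\frac4m\Big)e^{3/m}B^2 ,
\]
which proves (a). If $m\geqslant10/\delta$, the factor is at most $(1+0.4\delta)e^{0.3\delta}$. This convex function of $\delta$ equals $1$ at $\delta=0$ and is less than $2$ at $\delta=1$, so it is at most $1+\delta$ on $[0,1]$.

\subsection{The Nystr\"om approximation}

\paragraph{An exact formula.}
Let $N=A+A^2$ and $F=\Res_I(N)$. We claim that
\begin{equation}\label{eq:exact}
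S_L=H-BFB .
\end{equation}
Let $Q=A(V,I)$ and $\bar L=L/(n\lambda)=QA(I,I)^\dagger Q^\top$. We have $N(I,I)=A(I,I)+Q^\top Q$, and $Q=QA(I,I)^\dagger A(I,I)$ because $A\succcurlyeq0$. Thus $(\idm+\bar L)Q=QA(I,I)^\dagger N(I,I)$. The range of $Q^\top$ is contained in that of $N(I,I)$, so $(\idm+\bar L)QN(I,I)^\dagger Q^\top=\bar L$, that is, $S_L=QN(I,I)^\dagger Q^\top$. Eq.~(\ref{eq:exact}) now follows from $BNB=H$ and $BN(V,I)=Q$.

\paragraph{Variance term.}
Since $0\preccurlyeq S_L\preccurlyeq H$, the ordered eigenvalues of $S_L$ are at most those of $H$. Hence $\tr S_L^2\leqslant\tr H^2$, which is the claim for white noise.

\paragraph{Bias term.}
Let $u=Bz$, so that $n\bias(K)=\|u\|^2$. By Eq.~(\ref{eq:exact}),
\begin{equation}\label{eq:expand}
n\bias(L)=\|u+BFu\|^2=\|u\|^2+2u^\top BFu+\|BFu\|^2 .
\end{equation}
Writing $F=N^{1/2}\Pi N^{1/2}$ and using $BN^{1/2}=H^{1/2}$, we get
\begin{equation}\label{eq:xi}
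BFu=H^{1/2}\xi,\qquad\text{where }\ \xi=\Pi N^{1/2}u\ \text{ satisfies }\ \|\xi\|^2=u^\top Fu .
\end{equation}
Thus $\|BFu\|^2\leqslant u^\top Fu$. Since $F\succcurlyeq0$, we also have $2u^\top BFu\leqslant(Bu)^\top F(Bu)+u^\top Fu$, and so
\begin{equation}\label{eq:linear}
n\bias(L)\leqslant\|u\|^2+(Bu)^\top F(Bu)+2u^\top Fu .
\end{equation}
By Lemma~\ref{lemma:key}(i) and $\|Bu\|\leqslant\|u\|$,
\begin{equation}\label{eq:biasL}
\E\bias(L)\leqslant(1+3/\theta)\bias(K)\qquad\text{whenever }\ \Gamma_{A+A^2}(\theta)\leqslant p .
\end{equation}
Eq.~(\ref{eq:gamma1}) allows $\theta=m$. This proves (b) and completes the proof of Theorem~\ref{theo:main}. \qed

\section{Proof of Proposition~\ref{prop:high}}\label{app:high}

Let $\bar L_0=L_0/(n\lambda)$ and $\Delta=A-\bar L_0$, so that $0\preccurlyeq\Delta\preccurlyeq\idm$ and $\Delta\preccurlyeq A$. Let $F_0=\Res_{I_0}(A+A^2)$. Applying the resolvent identity twice gives
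\[
(\idm+\bar L_0)^{-1}=B+B\big[\Delta+\Delta(\idm+\bar L_0)^{-1}\Delta\big]B .
\]
By Eq.~(\ref{eq:exact}), the matrix in brackets is $F_0$. Hence
\[
F_0\preccurlyeq\Delta+\Delta^2\preccurlyeq2\Delta\preccurlyeq4\Delta(\idm+\Delta)^{-1}\preccurlyeq4H .
\]
Split the additional draws into $\lceil\log(1/\eta)\rceil$ independent batches of $k=\lceil33d_+/\delta\rceil$ draws. For every batch $J$, we have $F\preccurlyeq\Res_J(F_0)\preccurlyeq4\Res_J(H)$. By Eq.~(\ref{eq:linear}), $n\bias(L)\leqslant\|u\|^2+\min_JZ_J$, where
\[
Z_J=4(Bu)^\top\Res_J(H)(Bu)+8u^\top\Res_J(H)u\geqslant0 .
\]
Since $\Gamma_H(\theta)\leqslant d_+\theta$, Lemma~\ref{lemma:key}(i) gives $\E Z_J\leqslant12d_+\|u\|^2/k\leqslant\delta\|u\|^2/e$. By Markov's inequality and independence, the probability that all $Z_J$ exceed $\delta\|u\|^2$ is at most $\eta$. For white noise, the variance term does not increase. \qed

\section{Proof of Theorem~\ref{theo:lower}}\label{app:lower}

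Each example is specified through $A$; any $\lambda>0$ and $K=n\lambda A$ may be used.

\paragraph{The term $d/\delta$.}
Let $n=\lfloor d/\delta\rfloor$ and $A=\frac\delta{1-\delta}\idm$. Then $H=\delta\,\idm$, and Eq.~(\ref{eq:d}) holds because $\kappa\geqslant2$ and $\delta\leqslant1/2$. Summing the guarantee over $z=e_1,\dots,e_n$ with $\sigma=0$ gives, in Frobenius norm,
\[
n-2\,\E\tr S\leqslant\E\|\idm-S\|_F^2\leqslant(1+\delta)(1-\delta)^2n\leqslant(1-\delta)n .
\]
Thus $\E\tr S\geqslant\delta n/2$. The guarantee for $z=0$ and $\sigma=1$ gives $\E\|S\|_F^2\leqslant\frac32\delta^2n$. Since $S$ has rank at most $p$, we have $(\tr S)^2\leqslant p\|S\|_F^2$. Hence $\delta^2n^2/4\leqslant\frac32p\delta^2n$, that is, $p\geqslant n/6$.

\paragraph{The term $d\log\kappa$.}
We quantify the familiar example of a cluster missed by uniform sampling \citep[see, e.g.,][]{yang,musco}. Let $v$ be the unit vector proportional to the indicator of a set of $\lceil n/d\rceil$ indices. Then $A=\kappa vv^\top$ satisfies Eq.~(\ref{eq:d}). For $z=v$ and $\sigma=0$, we have $\|\hat z_K-z\|^2=(1+\kappa)^{-2}$. If $I$ misses the support of $v$, all sampled columns vanish, so $S=0$ and the squared error is $1$. As $n\to\infty$, the probability of this event tends to $(1-1/d)^p\geqslant e^{-p/(d-1)}$. Accuracy thus requires $e^{-p/(d-1)}\leqslant2(1+\kappa)^{-2}$, which completes the proof of (a).

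\paragraph{Lower limit in (b).}
Fix $a\in(0,d)$, let $v=n^{-1/2}(1,\dots,1)^\top$, and let $A=avv^\top+\frac{d-a}n\idm$. Then $H_{ii}\leqslant A_{ii}=d/n$, so Eq.~(\ref{eq:d}) holds. We have $Av=a_nv$ with $a_n=a+(d-a)/n$. For every set $I$ of size $p$, denoting by $v_I$ the restriction of $v$,
\[
v^\top\bar Lv=a_n^2\,v_I^\top A(I,I)^{-1}v_I=\frac{a_n^2\,p}{d-a+ap}\ \xrightarrow[n\to\infty]{}\ a-\zeta,\qquad\zeta=\frac{a(d-a)}{d-a+ap}.
\]
Take $z=v$ and $\sigma=0$. Jensen's inequality in an eigenbasis of $\bar L$ gives $\|(\idm+\bar L)^{-1}v\|^2\geqslant(1+v^\top\bar Lv)^{-2}$, while $\|Bv\|^2=(1+a_n)^{-2}$. Letting $n\to\infty$, accuracy requires
\[
1+\delta\geqslant\Big(1-\frac\zeta{1+a}\Big)^{-2}\geqslant1+\frac{2\zeta}{1+a},
\qquad\text{hence}\qquad
p\geqslant\frac{2(d-a)}{(1+a)\delta}-\frac{d-a}a .
\]
Letting $\delta\to0$ and then $a\to0$ gives $\liminf\delta p^\star\geqslant2d$.

\paragraph{Upper limit in (b).}
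We may assume $n>p$, since otherwise $L=K$. Let $N=A+A^2$. For $s\geqslant2$, Eq.~(\ref{eq:three}) and $\|N_s\|\leqslant1/s$ give $|N_s|\leqslant d+1/s$. With Eq.~(\ref{eq:gamma1}), it follows that $\Gamma_N(\theta)\leqslant p_0+2d_++d\theta+\log\theta$ for $\theta\geqslant2$. By Lemma~\ref{lemma:key}(i), for large $k$ the expected residual of $N$ after $k$ draws is at most $\epsilon_k\idm$ under either scheme, where $\epsilon_k$ depends only on $(k,d,\kappa)$ and $k\epsilon_k\to d$.

We now show that the last term of Eq.~(\ref{eq:expand}) is of lower order. Let $P$ be the spectral projector of $H$ for the eigenvalues larger than $\rho>0$, so that $\tr P\leqslant d/\rho$. By Eq.~(\ref{eq:xi}),
\[
\|(\idm-P)BFu\|^2\leqslant\rho\,u^\top Fu .
\]
Under the coupling in the proof of Lemma~\ref{lemma:key}, the set $I$ contains two independent batches of $\lfloor p/2\rfloor$ independent draws. Their residuals $F_1$ and $F_2$ both dominate $F$. As $P$ commutes with $B$, the Cauchy--Schwarz inequality for the form $F$, summed over an orthonormal basis of the range of $P$, gives
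\[
\|PBFu\|^2\leqslant\|PFu\|^2\leqslant\tr(PF)\,u^\top Fu\leqslant\tr(PF_1)\,u^\top F_2u .
\]
The last two factors are independent. Taking expectations in Eq.~(\ref{eq:expand}), we obtain
\[
\E\bias(L)\leqslant\Big(1+(2+\rho)\epsilon_p+\frac d\rho\,\epsilon_{\lfloor p/2\rfloor}^2\Big)\bias(K).
\]
With $\rho=p^{-1/2}$, the factor is $1+(2d+o(1))/p$, uniformly over all problems satisfying Eq.~(\ref{eq:d}). The variance term does not increase, so $\limsup\delta p^\star\leqslant2d$. \qed

\end{document}
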